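\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\cl}{cl}

\title{Noncritical Multipliers and Nonisolated Solutions\\ in Semidefinite Programming}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In nonlinear programming, a noncritical multiplier yields a Lipschitz error bound for the Karush--Kuhn--Tucker (KKT) system. Zhang and Zhang extended this implication to semidefinite programming (SDP) under additional assumptions. We study how much of it survives without them, for twice continuously differentiable data. We first show that all multipliers at any given stationary point of any SDP can be made noncritical by adding variables that vanish at every stationary point. The construction preserves minimizers, perturbed stationary points and, at the given point, Robinson's constraint qualification and uniqueness of the multiplier. In particular, a nonisolated global minimizer can have a unique, noncritical multiplier. Next we consider $C^1$ manifolds of stationary points through $\bar x$ that admit multipliers approaching a noncritical multiplier $\bar y$. Their largest possible dimension is exactly $\max\{\lfloor b^2/4\rfloor,\ b(b+1)/2-4\}$, where $b$ is the defect of strict complementarity at $(\bar x,\bar y)$. Finally, noncriticality is equivalent to an error bound for the $x$-part in which the multiplier error has an arbitrarily small coefficient, and no superlinear rate fixed in advance can replace that term.
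\end{abstract}

\section{Introduction}

We study the problem
\begin{equation}\label{P}
\min\ f(x)\quad{\rm s.t.}\quad G(x)\in S^p_+,
\end{equation}
where $f:\R^n\to\R$ and $G:\R^n\to S^p$ are of class $C^2$. Its Lagrangian is $L(x,y)=f(x)+\langle y,G(x)\rangle$. For $q=(q_1,q_2)\in\R^n\times S^p$, let $S_{\rm KKT}(q)$ be the set of pairs $(x,y)$ with
\begin{equation}\label{KKT}
\nabla_xL(x,y)=q_1,\qquad G(x)+q_2\succeq0,\qquad y\preceq0,\qquad (G(x)+q_2)y=0.
\end{equation}
The primal error bound at a KKT point $(\bar x,\bar y)\in S_{\rm KKT}(0)$ asks for a constant $\kappa$ such that
\begin{equation}\label{EB}
\|x-\bar x\|\le\kappa\|q\|\quad\text{whenever $(x,y)\in S_{\rm KKT}(q)$ is near $(\bar x,\bar y)$.}
\end{equation}

For nonlinear programming (NLP), noncriticality of $\bar y$ is equivalent to a primal--dual version of (\ref{EB}); see Izmailov and Solodov \cite[Chapter 1]{IS}. In particular, all KKT points near $(\bar x,\bar y)$ then have $x=\bar x$.

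Zhang and Zhang \cite{ZZ} introduced noncritical multipliers for (\ref{P}). They proved that (\ref{EB}) implies noncriticality, and they proved the converse under a closedness condition and an orthogonality condition. Without these conditions, their Theorem 4.1 gives at a noncritical multiplier the weaker estimate
\begin{equation}\label{ZZ}
\|x-\bar x\|\le\ell\,(\|q\|+\|y-\bar y\|).
\end{equation}
Liu and Pan \cite{LP} extended these results to $C^2$-cone reducible constraints.

Mordukhovich and Sarabi \cite[Theorem 5.6]{MS} derived the primal--dual bound from noncriticality, calmness of the multiplier mapping and a closedness condition. Using a problem of Shapiro (see also \cite[Example 4.54]{BS}), they showed that (\ref{EB}) can fail at a unique noncritical multiplier \cite[Examples 3.10 and 5.8]{MS}. This is the closest earlier negative result known to us. That problem satisfies the second-order sufficient condition, so its solution is still isolated. At a local minimizer, noncriticality is known to give isolated calmness if the multiplier is unique and the multiplier mapping is calm \cite[Theorem 4.2]{MMS}. Zheng and Ding \cite{ZD} recently showed that, under their joint error bound, noncriticality at a local minimizer is equivalent to quadratic growth.

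Does noncriticality alone give a H\"older version of (\ref{EB}), or at least isolate $\bar x$? If not, how large can the solution set be? We show that it does neither: every SDP has a reformulation with the same primal behavior in which all multipliers at a prescribed point are noncritical. The size of the solution set is governed by the \emph{defect}
\[
b=p-\rank G(\bar x)-\rank\bar y .
\]
Consider $C^1$ manifolds of stationary points through $\bar x$ that admit multipliers approaching a noncritical $\bar y$. We prove that their largest possible dimension is
\begin{equation}\label{d}
d(b):=\max\Big\{\Big\lfloor\frac{b^2}{4}\Big\rfloor,\ \frac{b(b+1)}2-4\Big\}
=\begin{cases}0,&b\le1,\\ 1,&b=2,\\ b(b+1)/2-4,&b\ge3.\end{cases}
\end{equation}
For every $b\ge2$ this dimension is attained by a subspace of global minimizers, with polynomial data and a unique multiplier at $\bar x$.

The constructions exploit the fact that the sum of $S^b_+$ and a subspace need not be closed. The matrix patterns responsible for this are well known from facial reduction; see Pataki \cite{Pa} and Liu and Pataki \cite{LPa}. Here we combine them with nonlinear terms, so that the conditions on the added multiplier are solvable at every $x$ while their linearization is solvable in no nonzero direction.

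Section 2 collects the facts we need. Section 3 constructs the reformulation. Section 4 proves the dimension bound, which also shows that the construction is optimal. Section 5 sharpens (\ref{ZZ}) and shows where the improvement stops. Section 6 concludes.

\section{Preliminaries}

Matrices carry the trace inner product and the Frobenius norm. We allow $p=0$, meaning that there is no constraint. Let $\Lambda(x)=\{y:(x,y)\in S_{\rm KKT}(0)\}$, and call $x$ stationary if $\Lambda(x)\neq\emptyset$. Put
\[
\Omega^p=\{(X,Y)\in S^p\times S^p: X\succeq0,\ Y\preceq0,\ XY=0\}.
\]
This is the graph of the normal cone mapping of $S^p_+$. At a KKT point $(\bar x,\bar y)$ we write
\[
\bar G=G(\bar x),\qquad A=G'(\bar x),\qquad H=\nabla^2_{xx}L(\bar x,\bar y).
\]
In a suitable orthonormal basis, partitioned into index sets $\alpha,\beta,\gamma$,
\[
\bar G=\Diag(\Delta_\alpha,0,0),\qquad \bar y=-\Diag(0,0,\Delta_\gamma),\qquad \Delta_\alpha,\Delta_\gamma\succ0.
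\]
Thus $b=|\beta|$. We write $T(\cdot\,;\cdot)$ for the Bouligand tangent cone.

\begin{definition}[{\cite[Definition 3.2]{ZZ}}]
A vector $\xi$ is a \emph{direction of criticality} of $\bar y$ if there is $\eta\in S^p$ with
\begin{equation}\label{crit}
H\xi+A^*\eta=0,\qquad (A\xi,\eta)\in T((\bar G,\bar y);\Omega^p).
\end{equation}
The multiplier $\bar y$ is \emph{noncritical} if $\xi=0$ is its only direction of criticality.
\end{definition}

The tangent cone was computed in \cite{WZZ}. We use the following form of the result.

\begin{lemma}[{\cite[Proposition 2.1]{ZD}}]\label{tan}
A pair $(U,\eta)$ belongs to $T((\bar G,\bar y);\Omega^p)$ if and only if
\[
\bar G\eta+U\bar y=0\quad\text{and}\quad (U_{\beta\beta},\eta_{\beta\beta})\in\Omega^{b}.
\]
\end{lemma}

Robinson's constraint qualification (RCQ) at $\bar x$ is the condition $A\R^n+T(\bar G;S^p_+)=S^p$. The next fact is standard.

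\begin{lemma}\label{rcq}
At a stationary point $\bar x$, RCQ holds if and only if $\Lambda(\bar x)$ is bounded. If $\Lambda(\bar x)=\{\bar y\}$, $x_k\to\bar x$ and $y_k\in\Lambda(x_k)$, then $y_k\to\bar y$.
\end{lemma}
\begin{proof}
By polarity, RCQ says that the cone $\{\eta\preceq0:\bar G\eta=0,\ A^*\eta=0\}$ is trivial. This is the recession cone of $\Lambda(\bar x)$. If $(y_k)$ were unbounded, a subsequence of $y_k/\|y_k\|$ would converge to a nonzero element of this cone. So $(y_k)$ is bounded, and its cluster points lie in $\Lambda(\bar x)$.
\end{proof}

\section{Noncritical liftings of semidefinite programs}

We start with a small instance of the construction.

\begin{example}\label{ex}
In the variables $(z,w)\in\R\times\R^4$, consider
\begin{equation}\label{small}
\min\ w_1+2zw_3+\tfrac12\|w\|^2\quad{\rm s.t.}\quad
W_zw:=\begin{bmatrix}w_1&-zw_4/2&-w_2/2\\ -zw_4/2&w_2&w_3\\ -w_2/2&w_3&w_4\end{bmatrix}\succeq0.
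\end{equation}
For $t=z^{1/3}$ and $e=(1,t,t^2)^T$ we have $e^T(W_zw)e=w_1+2zw_3$. Hence the global minimizers form the line $w=0$. The multipliers at $(z,0)$ are the negatives of the positive semidefinite matrices of the form
\begin{equation}\label{hankel}
\begin{bmatrix}1&\nu&a\\ \nu&a&z\\ a&z&\nu z\end{bmatrix},\qquad \nu,a\in\R.
\end{equation}
One such matrix is $ee^T$. At $z=0$, semidefiniteness forces $a=\nu=0$. So $\bar y=-\Diag(1,0,0)$ is the unique multiplier at the origin, and $b=2$.

Let $\xi=(\zeta,\omega)$ and $\eta$ solve (\ref{crit}). Lemma \ref{tan} gives $\omega_1=\omega_2=0$, then $\omega_3=0$ and $\omega_4\eta_{33}=0$. The equations for $w_4$ and $w_3$ become $\omega_4+\eta_{33}=0$ and $\zeta+\eta_{23}=0$. Thus $\omega_4=\eta_{33}=0$, and $\eta_{\beta\beta}\preceq0$ gives $\zeta=-\eta_{23}=0$. Therefore $\bar y$ is noncritical, although the origin is not an isolated minimizer.
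\end{example}

We now isolate the properties of (\ref{hankel}) that make the example work.

\begin{definition}\label{mask}
An \emph{$(m,b)$-mask} consists of a matrix family
\[
M(z,\mu)=M_0(z)+\sum_{j=1}^l\mu_jM_j(z)\in S^r,\qquad z\in\R^m,\ \mu\in\R^l,
\]
and linear maps $W_z$ from a fixed Euclidean space onto $\{M_1(z),\dots,M_l(z)\}^\perp$. Both depend polynomially on $z$, and $M_0(0)=J:=\Diag(I_{r-b},0_b)$. We require:
\begin{description}
\item[(M1)] For every $z$ there is $\mu(z)$ with $M(z,\mu(z))\succeq0$, and $\mu(z)\to0$ as $z\to0$.
\item[(M2)] If $M(0,\mu)\succeq0$, then $\mu=0$.
\item[(M3)] If the trailing $b\times b$ block of $M_0'(0)\zeta+\sum_j\mu_jM_j(0)$ is positive semidefinite, then $\zeta=0$.
\item[(M4)] If $W=W_0w\succeq0$ and $WJ=0$, then $\langle W,M_0'(0)\zeta\rangle=0$ for all $\zeta$.
\end{description}
\end{definition}

\begin{lemma}\label{exist}
An $(m,b)$-mask exists whenever $1\le m\le d(b)$. For every $m\geq1$ there is also an $(m,m+6)$-mask in which $W_z$ does not depend on $z$.
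\end{lemma}
\begin{proof}
\emph{The case $b=2$.} Take the family (\ref{hankel}) with $\mu=(\nu,a)$, and take $W_z$ from (\ref{small}). Properties (M1) and (M2) were shown in Example \ref{ex}. The block in (M3) is $\left[\begin{smallmatrix}a&\zeta\\ \zeta&0\end{smallmatrix}\right]$, so $\zeta=0$. In (M4), $WJ=0$ gives $w_2=0$, and then $W\succeq0$ gives $w_3=0$, as required.

\emph{The case $b\ge3$.} The triples $(u,v,S)$ with $u,v\in\R^{b-2}$ and $S\in S^{b-2}$ of trace zero form a space of dimension
\[
2(b-2)+\tfrac12(b-2)(b-1)-1=d(b).
\]
Fix a linear map $z\mapsto(u,v,S)$ with $\|u\|^2+\|v\|^2+\|S\|^2=\|z\|^2$. For $\mu=(\nu,a,s)\in\R^m\times\R\times\R$ put
\[
B=\begin{bmatrix}a&u^T&s\\ u&sI+S&v\\ s&v^T&\langle\nu,z\rangle\end{bmatrix}\in S^b,\qquad
C=\frac1{10}\begin{bmatrix}\nu&0&0&\cdots&0\\ 0&a&0&\cdots&0\end{bmatrix}\in\R^{(m+1)\times b},
\]
\[
M(z,\mu)=\begin{bmatrix}I_{m+1}&C\\ C^T&B+2\|z\|^2I_b\end{bmatrix}.
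\]
Let $W$ be a symmetric matrix with upper right block $C'$ and trailing block $B'$. It is orthogonal to $M_1(z),\dots,M_l(z)$ exactly when
\begin{equation}\label{orth}
C'_{j1}=-5z_jB'_{bb}\ \ (j\le m),\qquad C'_{m+1,2}=-5B'_{11},\qquad 2B'_{1b}=-\sum_{i=2}^{b-1}B'_{ii}.
\end{equation}
These equations express distinct off-diagonal entries through diagonal ones. Taking the remaining entries on and above the diagonal as the vector $w$ defines $W_z$.

By the Schur complement, $M\succeq0$ is equivalent to $B-C^TC+2\|z\|^2I\succeq0$. If $z=0$ or $\|z\|\ge1$, take $\mu(z)=0$. Then $C=0$ and $\|B\|\le\sqrt2\|z\|\le2\|z\|^2$. Otherwise write $\|z\|=t^5$ with $0<t<1$, and take
\[
\nu=4t\,z/\|z\|,\qquad a=10t^2,\qquad s=4t^4.
\]
Then $\langle\nu,z\rangle=4t^6$ and $C^TC=\Diag(0.16\,t^2,t^4,0,\dots,0)$. Also $\|u\|,\|v\|,\|S\|\le t^5$. At a vector $(h_1/t,\,h_2/t^2,\,h_3/t^3)$ with $h_2\in\R^{b-2}$, the quadratic form of $B-C^TC$ is therefore at least
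\begin{multline*}
9h_1^2+2\|h_2\|^2+4h_3^2-2|h_1|\|h_2\|-2|h_3|\|h_2\|-8|h_1h_3|\\
\ge 8h_1^2+3h_3^2-8|h_1h_3|\ge0.
\end{multline*}
This proves (M1).

A positive semidefinite matrix with a zero diagonal entry vanishes on the corresponding row. If $M(0,\mu)\succeq0$, then $B_{bb}=0$ gives $s=0$. Next $B_{22}=0$ gives $a=0$, and $B_{11}=0$ gives $\nu=0$. This is (M2).

The block in (M3) is $B$, formed with $\zeta$ in place of $z$ and with last diagonal entry zero. If it is positive semidefinite, then $s=0$ and $v=0$. Now $S\succeq0$ has trace zero, so $S=0$ and hence $u=0$. Thus $\zeta=0$.

In (M4), only the block $B'\succeq0$ of $W$ can be nonzero. By (\ref{orth}), $B'_{11}=0$. Hence $B'_{1b}=0$, and so $B'_{ii}=0$ for all $i<b$. Only $B'_{bb}$ remains, and the corresponding entry of $M_0'(0)\zeta$ is zero.

\emph{The mask with constant $W_z$.} With $\mu=(a,s,c)$, take
\[
M(z,\mu)=\Diag\left(\begin{bmatrix}1&a\\a&s\end{bmatrix},\begin{bmatrix}a&s\\s&c\end{bmatrix},\begin{bmatrix}s&c\\c&\|z\|^2\end{bmatrix},\begin{bmatrix}s&z^T\\z&sI_m\end{bmatrix}\right).
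\]
The coefficients of $\mu$ are constant, so $W_z$ can be chosen constant. Property (M1) holds with $\mu(z)=(\|z\|^{1/2},\|z\|,\|z\|^{3/2})$. In (M2) and (M3), the third block gives $c=0$ and the second gives $s=0$. The first block then gives $a=0$ in (M2), and the last gives $\zeta=0$ in (M3). In (M4) the first row of $W$ vanishes. Orthogonality to the coefficient of $a$ gives $W_{33}=0$, so $W_{34}=0$. Orthogonality to the coefficient of $s$ then forces the last diagonal block of $W$ to vanish, which proves (M4).
\end{proof}

Fix a stationary point $\bar x$ of (\ref{P}), a linear map $P:\R^n\to\R^m$ and an $(m,b)$-mask. Writing $z=P(x-\bar x)$, define the \emph{lifted problem} in the variables $x$, $w$ and $R\in\R^{p\times r}$ by
\begin{equation}\label{lift}
\min\ f(x)+\langle M_0(z),W_zw\rangle+\tfrac12\|w\|^2+\|R\|^2\quad{\rm s.t.}\quad
\begin{bmatrix}G(x)&R\\R^T&W_zw\end{bmatrix}\succeq0.
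\end{equation}

\begin{theorem}[lifting]\label{main}
Problems (\ref{P}) and (\ref{lift}) are related as follows.
\begin{description}
\item[(a)] The local (global) minimizers of (\ref{lift}) are exactly the points $(x,0,0)$ where $x$ is a local (global) minimizer of (\ref{P}).
\item[(b)] For every $q$, the solutions of the KKT system of (\ref{lift}) perturbed by $((q_1,0,0),\Diag(q_2,0))$ are exactly the pairs
\[
\big((x,0,0),\ \Diag(y,-M(z,\mu))\big)\quad\text{with}\quad (x,y)\in S_{\rm KKT}(q),\quad M(z,\mu)\succeq0.
\]
Every $(x,y)\in S_{\rm KKT}(q)$ occurs, and the added block can be chosen to tend to $-J$ as $x\to\bar x$.
\item[(c)] The multipliers at $(\bar x,0,0)$ are the matrices $\Diag(\bar y,-J)$ with $\bar y\in\Lambda(\bar x)$. The defect of such a multiplier exceeds that of $\bar y$ by $b$. Each of its directions of criticality has the form $(\xi,0,0)$, where $\xi$ is a direction of criticality of $\bar y$ and $P\xi=0$.
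\end{description}
\end{theorem}
\begin{proof}
By (M1), whenever $W_zw\succeq0$ we have
\begin{equation}\label{pos}
\langle M_0(z),W_zw\rangle=\langle M(z,\mu(z)),W_zw\rangle\ge0.
\end{equation}

(a) If $(x,w,R)$ is feasible, then so is $(x,0,0)$, and so is the segment joining them. If $(w,R)\ne0$, then by (\ref{pos}) the objective decreases strictly along this segment to the value $f(x)$. Moreover, $(x,0,0)$ is feasible exactly when $x$ is feasible for (\ref{P}). The assertion follows.

(b) Partition a multiplier of (\ref{lift}) into blocks $y_{11},y_{12},y_{22}$. The Lagrangian is
\[
L(x,y_{11})+\langle M_0(z)+y_{22},W_zw\rangle+\tfrac12\|w\|^2+\|R\|^2+2\langle y_{12},R\rangle .
\]
Stationarity in $R$ and $w$ reads
\begin{equation}\label{stat}
y_{12}=-R,\qquad W_z^*(M_0(z)+y_{22})+w=0.
\end{equation}
Taking the trace of the $(2,2)$ block of the complementarity equation gives $\langle W_zw,y_{22}\rangle=\|R\|^2$. The left side is nonpositive, so both sides vanish. Pairing the second equation of (\ref{stat}) with $w$ now gives $\langle M_0(z),W_zw\rangle+\|w\|^2=0$. By (\ref{pos}), $w=0$. Consequently $M_0(z)+y_{22}$ lies in $\ker W_z^*$, which is the span of $M_1(z),\dots,M_l(z)$. That is, $y_{22}=-M(z,\mu)$ for some $\mu$.

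At $w=0$ the added terms have zero derivative in $x$. The remaining conditions are therefore $(x,y_{11})\in S_{\rm KKT}(q)$ and $M(z,\mu)\succeq0$. Conversely, every pair in the statement satisfies all these conditions. The last assertion of (b) follows from (M1).

(c) The description of the multipliers follows from (b) and (M2), and the defect increases by $\dim\ker J=b$.

Let $(\xi,\omega,R)$ and $\eta$ solve (\ref{crit}) for the lifted problem, and put $\zeta=P\xi$ and $W=W_0\omega$. Since $M_0(z)+y_{22}$ vanishes at the reference point, the linearization of (\ref{stat}) is
\begin{equation}\label{linstat}
\eta_{12}=-R,\qquad W_0^*(M_0'(0)\zeta+\eta_{22})+\omega=0.
\end{equation}
The first condition of Lemma \ref{tan} is
\[
\begin{bmatrix}\bar G&0\\0&0\end{bmatrix}\eta+\begin{bmatrix}A\xi&R\\R^T&W\end{bmatrix}\begin{bmatrix}\bar y&0\\0&-J\end{bmatrix}=0.
\]
It gives $\bar GR+RJ=0$, $\bar yR=0$ and $WJ=0$. Pairing the first of these with $R$ gives $\bar GR=0$ and $RJ=0$, because $\bar G,J\succeq0$. So $R$ and $W$ are supported in the $\beta\beta$ block of the lifted problem.

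The second condition of Lemma \ref{tan} now shows that $W\succeq0$ and that the trailing $b\times b$ block of $\eta_{22}$ is negative semidefinite. Hence $\langle W,\eta_{22}\rangle\le0$. The trace of the $(2,2)$ block of its product equation gives $\langle W,\eta_{22}\rangle=\|R\|^2$. Thus $R=0$ and $\langle W,\eta_{22}\rangle=0$.

Pairing the second equation of (\ref{linstat}) with $\omega$ and using (M4), we obtain $\omega=0$. The same equation then gives $-\eta_{22}=M_0'(0)\zeta+\sum_j\mu_jM_j(0)$ for some $\mu$. By (M3), $\zeta=0$.

Finally, with $\omega=0$ and $R=\eta_{12}=0$, the linearized equation for $x$ is $H\xi+A^*\eta_{11}=0$. The $(1,1)$ blocks of the conditions in Lemma \ref{tan} say that $(A\xi,\eta_{11})\in T((\bar G,\bar y);\Omega^p)$. So $\xi$ is a direction of criticality of $\bar y$.
\end{proof}

\begin{corollary}[every multiplier can be made noncritical]\label{all}
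Let $\bar x$ be a stationary point of (\ref{P}), and let $1\le n\le d(b)$. There is a lifting (\ref{lift}) in which every multiplier at $(\bar x,0,0)$ is noncritical and the defect increases by $b$. RCQ and uniqueness of the multiplier each hold at $(\bar x,0,0)$ if and only if they hold at $\bar x$. If an increase of $n+6$ is allowed, the added constraint entries can be taken linear.
\end{corollary}
\begin{proof}
Apply Theorem \ref{main} with $P=I$, together with Lemmas \ref{exist} and \ref{rcq}.
\end{proof}

If the directions of criticality of $\bar y$ lie on one line, one may take $m=1$ and a functional $P$ that is nonzero on this line. A single added block of order three then makes $\bar y$ noncritical.

\begin{corollary}\label{closed}
For each item below there is a problem (\ref{P}) with $C^\infty$ data whose origin is a global minimizer, satisfies RCQ and has a unique, noncritical multiplier.
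\begin{description}
\item[(i)] Given $b\ge2$ and a closed set $F\subset\R^{d(b)}$ containing $0$, the defect is $b$ and the set of global minimizers is $F\times\{0\}$. For $F=\R^{d(b)}$ the data are polynomial.
\item[(ii)] The matrix order is three and there is exactly one KKT point, but no estimate $\|x-\bar x\|\le\kappa\|q\|^\theta$ with $\theta>0$ holds near it.
\end{description}
\end{corollary}
\begin{proof}
Apply Corollary \ref{all} to an unconstrained problem. For (i), take a nonnegative $C^\infty$ function $f$ with zero set $F$, and take $f=0$ if $F$ is the whole space. For (ii), take $n=1$, $b=2$ and $f'(x)={\rm sgn}(x)\,e^{-1/|x|}$, with $f'(0)=0$. By Theorem \ref{main}(b), a small tilt $q_1>0$ has a solution with $x=1/|\log q_1|$, whose multiplier tends to $-J$ as $q_1\downarrow0$.
\end{proof}

\section{The dimension of solution manifolds}

We now prove that the number $d(b)$ cannot be increased. It comes from the following lemma.

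\begin{lemma}\label{sub}
Let $V_0\subset V_1$ be subspaces of $S^b$ such that
\begin{equation}\label{AB}
V_1\cap S^b_+\subset V_0,\qquad V_0^\perp\cap S^b_+\subset V_1^\perp.
\end{equation}
Then $\dim V_1-\dim V_0\le d(b)$.
\end{lemma}
\begin{proof}
If $\dim V_0\ge2$ and $\dim V_1^\perp\ge2$, the difference is at most $b(b+1)/2-4$. Replacing $(V_0,V_1)$ by $(V_1^\perp,V_0^\perp)$ preserves both (\ref{AB}) and the difference. So we may assume $\dim V_0\le1$.

Suppose that $V_0$ is zero or is spanned by an indefinite matrix. Then $V_0^\perp$ contains a positive definite matrix, so it is spanned by $V_0^\perp\cap S^b_+$. The second inclusion gives $V_1=V_0$.

Otherwise, in a suitable basis, $V_0$ is spanned by $Z=\Diag(Z_1,0)$ with $Z_1\succ0$ of order $j$. By the second inclusion, every $Y\in V_1$ has trailing block $Y_{22}=0$. If also $Y_{12}=0$, then $Y+tZ\succeq0$ for large $t$, and the first inclusion gives $Y\in V_0$. Thus the map $Y\mapsto Y_{12}$ on $V_1$ has kernel $V_0$. The difference is at most $j(b-j)\le\lfloor b^2/4\rfloor$.
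\end{proof}

Let $\mathcal D$ be the cone of all $\xi$ for which there are $t_k\downarrow0$ and $(x_k,y_k)\in S_{\rm KKT}(q_k)$ with
\begin{equation}\label{D}
(x_k-\bar x)/t_k\to\xi,\qquad y_k\to\bar y,\qquad q_k/t_k\to0.
\end{equation}
The bound (\ref{EB}) holds if and only if $\mathcal D=\{0\}$. Thus $\mathcal D$ records the directions in which it fails.

\begin{theorem}\label{upper}
Let $\bar y\in\Lambda(\bar x)$ be noncritical, with defect $b$.
\begin{description}
\item[(a)] The span of $\mathcal D$ has dimension at most $b(b+1)/2$.
\item[(b)] The span of $\mathcal D\cap(-\mathcal D)$ has dimension at most $d(b)$.
\item[(c)] If $b\le1$, then every KKT point $(x,y)$ near $(\bar x,\bar y)$ has $x=\bar x$.
\end{description}
\end{theorem}
\begin{proof}
\emph{Step 1: the linear part of the criticality system.} Let $\mathcal L$ be the space of solutions $(\xi,\eta)$ of
\[
H\xi+A^*\eta=0,\qquad \bar G\eta+(A\xi)\bar y=0.
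\]
In blocks, the second equation says that $\eta_{\alpha\alpha}$, $\eta_{\alpha\beta}$, $(A\xi)_{\beta\gamma}$ and $(A\xi)_{\gamma\gamma}$ vanish, and that $\eta_{\alpha\gamma}=\Delta_\alpha^{-1}(A\xi)_{\alpha\gamma}\Delta_\gamma$. Put
\[
X(\xi)=(A\xi)_{\beta\beta},\qquad Y(\eta)=-\eta_{\beta\beta},\qquad
\sigma(\xi,\xi')=\langle(A\xi)_{\alpha\gamma},\Delta_\alpha^{-1}(A\xi')_{\alpha\gamma}\Delta_\gamma\rangle.
\]
For $(\xi,\eta),(\xi',\eta')\in\mathcal L$ we then have
\begin{equation}\label{sym}
-\langle\xi,H\xi'\rangle=\langle A\xi,\eta'\rangle=2\sigma(\xi,\xi')-\langle X(\xi),Y(\eta')\rangle.
\end{equation}
By Lemma \ref{tan}, noncriticality means that
\begin{equation}\label{nc}
(\xi,\eta)\in\mathcal L,\quad X(\xi)\succeq0,\quad Y(\eta)\succeq0,\quad\langle X(\xi),Y(\eta)\rangle=0\quad\Longrightarrow\quad\xi=0.
\end{equation}
Define the subspaces
\[
V=\{Y(\eta):(\xi,\eta)\in\mathcal L,\ X(\xi)=0\},\qquad V_0=\{Y(\eta):(0,\eta)\in\mathcal L\}.
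\]
By (\ref{nc}), a pair in $\mathcal L$ with $X(\xi)=Y(\eta)=0$ has $\xi=0$. So the rule $Y(\eta)\mapsto\xi$, applied to pairs with $X(\xi)=0$, defines a linear map $\tau:V\to\R^n$ with kernel $V_0$. Again by (\ref{nc}), $V\cap S^b_+\subset V_0$.

\emph{Step 2: limits of perturbed solutions.} Take sequences as in (\ref{D}), and put
\[
\eta_k=(y_k-\bar y)/t_k,\qquad U_k=(G(x_k)+q_{2k}-\bar G)/t_k.
\]
Then $U_k\to A\xi$, while $(\eta_k)$ may be unbounded. We have
\[
q_{1k}=\nabla_xL(x_k,\bar y)+(G'(x_k)-A)^*(y_k-\bar y)+t_kA^*\eta_k .
\]
The first term on the right is $t_kH\xi+o(t_k)$, and the second is $o(t_k)$. Complementarity gives $\bar G\eta_k=-U_ky_k$. Hence
\begin{equation}\label{lim}
A^*\eta_k\to-H\xi,\qquad \bar G\eta_k\to-(A\xi)\bar y.
\end{equation}
The linear map $\eta\mapsto(A^*\eta,\bar G\eta)$ has closed range, so there is $\eta$ with $(\xi,\eta)\in\mathcal L$. For any such $\eta$, the distance from $\eta_k-\eta$ to the kernel of this map tends to zero. Since $(U_k)_{\beta\beta}\succeq0$ and $Y(\eta_k)\succeq0$, we conclude that
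\begin{equation}\label{clos}
X(\xi)\succeq0,\qquad Y(\eta)\in K:=\cl(S^b_++V_0).
\end{equation}

\emph{Step 3: proof of (a).} By Step 2, $\mathcal D$ lies in the projection $\Xi$ of $\mathcal L$ to $\R^n$. Since $H$ and $\sigma$ are symmetric, (\ref{sym}) gives $\langle X(\xi),Y(\eta')\rangle=\langle X(\xi'),Y(\eta)\rangle$. So $X$ maps $\Xi$ into $V^\perp$. Its kernel on $\Xi$ is $\tau(V)$. Therefore $\dim\Xi\le\dim V^\perp+\dim V=b(b+1)/2$.

\emph{Step 4: proof of (b).} Let $V_1=V\cap K\cap(-K)$, a subspace containing $V_0$. If $\pm\xi\in\mathcal D$, apply (\ref{clos}) to $(\xi,\eta)$ and to $(-\xi,-\eta)$. This gives $X(\xi)=0$ and $Y(\eta)\in V_1$, so $\xi\in\tau(V_1)$.

The first inclusion of (\ref{AB}) holds by Step 1. A matrix in $V_0^\perp\cap S^b_+$ has nonnegative inner product with all of $K$, so it is orthogonal to $V_1$. This is the second inclusion. Lemma \ref{sub} gives $\dim\tau(V_1)=\dim V_1-\dim V_0\le d(b)$.

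\emph{Step 5: proof of (c).} If (c) fails, then (\ref{D}) holds with $q_k=0$ and $\|\xi\|=1$. For $b\le1$ the cone $S^b_++V_0$ is closed. By (\ref{clos}) we can therefore choose $\eta$ with $(\xi,\eta)\in\mathcal L$ and $Y(\eta)\succeq0$.

Put $G_k=G(x_k)$. Since $G_k-\bar G=A(x_k-\bar x)+O(t_k^2)$, relation (\ref{lim}) gives
\[
\langle G_k-\bar G,y_k-\bar y\rangle=-t_k^2\langle\xi,H\xi\rangle+o(t_k^2).
\]
By complementarity, the left side equals $\langle\Delta_\gamma,(G_k)_{\gamma\gamma}\rangle+\langle\Delta_\alpha,-(y_k)_{\alpha\alpha}\rangle$. Taking Schur complements in $G_k\succeq0$ and $-y_k\succeq0$, we see that it is at least
\[
\big\langle\Delta_\gamma,(G_k)_{\gamma\alpha}(G_k)_{\alpha\alpha}^{-1}(G_k)_{\alpha\gamma}\big\rangle
+\big\langle\Delta_\alpha,(y_k)_{\alpha\gamma}(-(y_k)_{\gamma\gamma})^{-1}(y_k)_{\gamma\alpha}\big\rangle.
\]
Here $(G_k)_{\alpha\gamma}/t_k\to(A\xi)_{\alpha\gamma}$, and $(y_k)_{\alpha\gamma}/t_k\to\Delta_\alpha^{-1}(A\xi)_{\alpha\gamma}\Delta_\gamma$ by (\ref{lim}). So each of the two terms equals $t_k^2\sigma(\xi,\xi)+o(t_k^2)$. Thus $-\langle\xi,H\xi\rangle\ge2\sigma(\xi,\xi)$, and (\ref{sym}) gives $\langle X(\xi),Y(\eta)\rangle\le0$. Both matrices are positive semidefinite, so their inner product is zero. Now (\ref{nc}) yields $\xi=0$, a contradiction.
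\end{proof}

\begin{corollary}[exact dimension]\label{exact}
Let $\bar y\in\Lambda(\bar x)$ be noncritical, with defect $b$. Let $\mathcal M\ni\bar x$ be a $C^1$ submanifold of $\R^n$, without boundary, that consists of stationary points. Suppose that $\dist(\bar y,\Lambda(x))\to0$ as $x\to\bar x$ in $\mathcal M$; this is automatic if $\Lambda(\bar x)=\{\bar y\}$. Then
\[
\dim\mathcal M\le d(b).
\]
For every $b\ge2$, equality is attained by a subspace of global minimizers of a problem with polynomial data and a unique multiplier at $\bar x$.
\end{corollary}
\begin{proof}
The remark on unique multipliers is Lemma \ref{rcq}. The tangent space of $\mathcal M$ at $\bar x$ lies in $\mathcal D\cap(-\mathcal D)$, so Theorem \ref{upper}(b) gives the bound. Equality follows from Corollary \ref{closed}(i).
\end{proof}

Applying this to the lifting of $f=0$ on $\R^m$ shows that no $(m,b)$-mask exists for $m>d(b)$. Theorem \ref{upper}(c) shows that Example \ref{ex} has the least possible defect.

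\section{An optimal error bound for the $x$-part}

By Section 3, an estimate valid at all noncritical multipliers must involve more than the perturbation, as (\ref{ZZ}) does. A small change in the sequential arguments of \cite[Theorems 3.2 and 4.1]{ZZ} turns (\ref{ZZ}) into a characterization.

\begin{theorem}\label{char}
A multiplier $\bar y\in\Lambda(\bar x)$ is noncritical if and only if for every $\varepsilon>0$ there are $\ell>0$ and a neighborhood $\mathcal U$ of $(\bar x,\bar y)$ such that
\begin{equation}\label{eps}
\|x-\bar x\|\le\ell\|q\|+\varepsilon\|y-\bar y\|\quad\text{for all $q$ and all }(x,y)\in S_{\rm KKT}(q)\cap\mathcal U.
\end{equation}
\end{theorem}
\begin{proof}
Suppose that (\ref{eps}) fails for some $\varepsilon$. Then there are $(x_k,y_k)\in S_{\rm KKT}(q_k)$ converging to $(\bar x,\bar y)$ with
\[
t_k:=\|x_k-\bar x\|>k\|q_k\|+\varepsilon\|y_k-\bar y\|.
\]
Along a subsequence, $(x_k-\bar x,y_k-\bar y)/t_k\to(\xi,\eta)$ with $\|\xi\|=1$. Since $q_k/t_k\to0$, this limit solves (\ref{crit}). So $\bar y$ is critical.

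Conversely, assume (\ref{eps}) and let $(\xi,\eta)$ solve (\ref{crit}). Choose $t_k\downarrow0$ and $(U_k,\eta_k)\to(A\xi,\eta)$ with $(\bar G+t_kU_k,\bar y+t_k\eta_k)\in\Omega^p$. Then $(\bar x+t_k\xi,\bar y+t_k\eta_k)\in S_{\rm KKT}(q_k)$ for some $q_k=o(t_k)$. Dividing (\ref{eps}) by $t_k$ and passing to the limit gives $\|\xi\|\le\varepsilon\|\eta\|$ for every $\varepsilon>0$. Hence $\xi=0$.
\end{proof}

Along exact KKT points, (\ref{eps}) says that $\|x-\bar x\|=o(\|y-\bar y\|)$. For $C^2$ data this ratio can tend to zero arbitrarily slowly.

\begin{theorem}\label{slow}
Let $\varphi:(0,\infty)\to(0,\infty)$ be nondecreasing, with $\varphi(t)/t\to0$ as $t\downarrow0$. There is a problem (\ref{P}) with $C^2$ data and $p=3$ that has a unique, noncritical multiplier $\bar y$ at $\bar x$, and KKT points $(x_k,y_k)\to(\bar x,\bar y)$ such that
\[
\|x_k-\bar x\|\big/\varphi(\|y_k-\bar y\|)\to\infty .
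\]
\end{theorem}
\begin{proof}
Take $a_k\downarrow0$, and define $\varepsilon_k>0$ and $z_k$ by
\[
\varepsilon_k^2=\max\{a_k,\ \varphi(2a_k)/a_k\},\qquad z_k=\varepsilon_ka_k.
\]
Then $\varepsilon_k\to0$. After passing to a subsequence, $z_{k+1}\le z_k/4$. Let $\psi$ be a smooth function supported in $(1/2,2)$ with $\psi(1)=1$, and set
\[
h(z)=\sum_k2\varepsilon_kz_k\,\psi(z/z_k).
\]
The supports are disjoint and $\varepsilon_k\to0$. So $h$ is of class $C^1$, with $h(0)=h'(0)=0$ and $h(z_k)=2\varepsilon_k^2a_k$.

Add the term $\int_z^{z+w_4}h(t)\,dt$ to the objective of (\ref{small}). This term is of class $C^2$, and its gradient and Hessian vanish at the origin. Hence $\bar y=-\Diag(1,0,0)$ remains the unique multiplier at $\bar x=0$, and it remains noncritical.

The multipliers at $(z,0)$ are now described by (\ref{hankel}) with $h(z)$ added to the last diagonal entry. Put
\[
x_k=(z_k,0),\qquad -y_k=\begin{bmatrix}1&0&a_k\\0&a_k&z_k\\a_k&z_k&h(z_k)\end{bmatrix}.
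\]
The Schur complement of the first entry has leading entry $a_k>0$ and determinant $a_k^2(\varepsilon_k^2-a_k)\ge0$. So $(x_k,y_k)$ is a KKT point. For large $k$,
\[
\|y_k-\bar y\|^2=a_k^2(3+2\varepsilon_k^2+4\varepsilon_k^4)\le4a_k^2 .
\]
Therefore $\varphi(\|y_k-\bar y\|)\le\varphi(2a_k)\le\varepsilon_k^2a_k=\varepsilon_k\|x_k-\bar x\|$, which proves the claim.
\end{proof}

\section{Conclusion}

In SDP, criticality at a given point can always be removed by a polynomial lifting that leaves the minimizers and the perturbed stationary points unchanged. Assumptions of the kind used in \cite{ZZ,LP,MS} therefore cannot simply be dropped in exchange for a H\"older bound, or even for isolation of the solution. Noncriticality does restrict the dimension of solution manifolds through $\bar x$ that admit multipliers approaching $\bar y$, and the exact limit is $d(b)$. It is also equivalent to the estimate (\ref{eps}), whose multiplier term admits no prescribed superlinear rate for $C^2$ data.

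\end{document}
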